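# Optimality of the height model for the directed feedback vertex set problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feedback vertex set (FVS) of a digraph is a vertex set that meets every directed cycle. Zhou encoded the minimum FVS problem as a spin glass by giving each vertex a height, and asked for a truly local model without heights, such as exists for undirected graphs. We answer this question negatively for models with $q$ states per arc whose interactions cannot read the indices of neighbouring vertices. On digraphs with $N$ vertices and fixed maximal degree $\Delta\ge3$, and with $q=N^{1-\delta}$, the best worst-case error of the ground-state energy as an estimate of the minimum FVS size is of order $\min\{1,\Delta\delta\}N$. The lower bound holds even at large girth. On Erdős–Rényi digraphs, with $q$ fixed and the arc density tending to infinity after $N$, a model whose solutions are nearly acyclic on all locally tree-like digraphs can occupy asymptotically at most $1-1/q$ times as many vertices as a largest acyclic set. The height model attains both bounds, the first up to an absolute constant and the second exactly.

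## 1. Introduction

Feedback in a directed network is carried by its directed cycles, and the size of a minimum feedback vertex set (FVS) measures how much of it there is. A directed cycle can be very long, while the cavity method and belief propagation need local interactions. The first step of a statistical physics treatment is therefore to express acyclicity by local constraints.

For undirected graphs this step was carried out by Zhou [1]. Each occupied vertex points to at most one neighbour, and each edge between occupied vertices must carry a pointer. Only a bounded amount of information crosses an edge, whatever the size and density of the graph. The ground-state energy equals the minimum FVS size up to $o(N)$ on locally tree-like graphs with $N$ vertices.

For digraphs, Zhou [2] gave each occupied vertex a height in $\{1,\dots,D\}$ and required the heights to increase along arcs. Related variables appear in work on feedback arc sets [3, 4], contagious sets [5] and network dismantling [6]. The messages now have $D+1$ components, and the results in [2] change slowly but persistently with $D$. That paper ends by asking for a directed model with truly local interactions, like the undirected one, which does not use heights.

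In this paper we consider all models in which each arc carries one of $q$ states and the energy depends only on the states seen at each vertex. We show that the height model is optimal among them in two senses.

* **Bounded-degree digraphs (Theorems 1 and 2).** Fix the maximal degree $\Delta\ge3$ and $0<\delta<1$, and let $q=\lfloor N^{1-\delta}\rfloor$. The best possible worst-case error of the ground-state energy is of order $\min\{1,\Delta\delta\}N$, and the height model attains this order. An error $o(N)$ thus needs $N^{1-o(1)}$ states, even on digraphs of large girth.
* **Random digraphs (Theorem 3).** Fix $q\ge2$, and consider models whose occupied sets are nearly acyclic on all locally tree-like digraphs. On the Erdős–Rényi (ER) digraph of large arc density $\alpha$, the best such model occupies $(1-1/q+o(1))\,2N\ln\alpha/\alpha$ vertices. The height model with $q$ states attains this value. A largest acyclic set has $(1+o(1))\,2N\ln\alpha/\alpha$ vertices [7].

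Both results come from one principle (Lemma 1). A local model cannot notice when two arcs in the same state exchange their heads. If a vertex set is acyclic after random exchanges of this kind, then each state acts approximately as one cut in its topological order. These cuts define heights.

The closest earlier results are in distributed computing. Certifying exact acyclicity needs labels of $\Omega(\log N)$ bits, and exchanging equally labelled edges is a standard way to prove such bounds [8, 9]. The counterexamples there have very few cycles. They say nothing about energy densities, and they apply equally to the undirected problem. Once an error $\varepsilon N$ is allowed, labels of bounded size suffice for bounded-degree forests and planar graphs [10]. Our Theorem 1 shows that this fails for directed acyclicity.

Acyclic digraphs that cannot be described by few heights are well known [11–15]. They are obstacles for the height model only, and Lemma 1 turns them into obstacles for every local model. Czumaj, Peng and Wang [16] recently proved an $N^{1-\delta}$ lower bound on the number of out-neighbour queries needed to test acyclicity. A tester receives no configuration to help it, so that bound does not apply to ground states. We know of no earlier bound of the kind given by Theorem 3.

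Section 2 defines local models, and Section 3 develops the rewiring argument. We apply it to bounded-degree digraphs in Section 4 and to random digraphs in Section 5, and we conclude in Section 6. Two appendices contain auxiliary proofs.

## 2. The directed FVS problem and local models

A digraph $G$ has vertices $1,\dots,N$ and arcs $[i,j]$, with tail $i$ and head $j$. It has no loops and no repeated arcs unless we call it a multi-digraph. The degree of a vertex is its in-degree plus its out-degree. We write $\tau(G)$ for the minimum FVS size and $G[U]$ for the subgraph induced by $U$.

Unless they are called directed, cycles and walks refer to the underlying undirected multigraph, as do distance and girth. A loop is a cycle of length 1, and two arcs joining the same vertices form a cycle of length 2. A sequence of digraphs with $N\to\infty$ is *locally tree-like* if it has $O(N)$ arcs and, for each fixed $g$, only $o(N)$ vertices lie on cycles of length at most $g$.

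A *configuration* $s$ gives each arc one of $q$ states. The *view* of a vertex consists of the multiset of states on its incoming arcs and the multiset of states on its outgoing arcs.

**Definition 1.** A *$q$-state local model* specifies, for each $N$, an energy with values in $\mathbb R\cup\{+\infty\}$ that is a function of the list of the $N$ views. Its minimum over all configurations on $G$ is the ground-state energy $E_0(G)$.

The usual case is a sum of one term for each vertex, and then $q$ is the number of components of a belief propagation message. The definition allows hard constraints, many-body terms, site-dependent fields and global constraints on the views. A model with $q$ states per vertex and a pair interaction on the arcs is included, since each arc can carry the state of its tail. The restriction is that a vertex learns about its neighbours only through the arc states. In particular it cannot read their indices.

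The models of [1, 2] also name a candidate solution.

**Definition 2.** A *$q$-state occupation model* is a rule that decides, from the list of views of $s$ and a vertex set $U$, whether $(s,U)$ is *legal*. The vertices of $U$ are called occupied, and the ground-state energy is the least value of $N-|U|$ over legal pairs. The model is *sound* if $\tau(G[U])=o(N)$ for every locally tree-like sequence of digraphs $G$ and all legal pairs $(s,U)$ on them.

Soundness is a weak requirement. It tolerates some occupied cycles, as the undirected model of [1] does.

The *height model* with maximal height $D$ is a sound occupation model with $q=D+1$. Its arc states are $0,\dots,D$. Each occupied vertex $i$ must admit a number $h_i\in\{1,\dots,D\}$ such that its incoming states are less than $h_i$ and its outgoing states are at least $h_i$. This forces $h_i<h_j$ on each arc $[i,j]$ inside $U$. Conversely, given such heights, let each arc carry the height of its tail, or $0$ if the tail is unoccupied. The legal sets $U$ are therefore exactly those of [2]. They are the sets for which $G[U]$ is acyclic and has no directed path with more than $D$ vertices. We write $E_D(G)$ for the ground-state energy, so that $\tau(G)\le E_D(G)\le N$.

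## 3. Rewiring theory

Suppose that some arcs are divided into classes, and let $\sigma$ be a permutation of these arcs that preserves each class. Replace each arc $e$ by an arc from the tail of $e$ to the head of $\sigma e$. We call the resulting multi-digraph a *rewiring*.

If all arcs of a class have the same state, and the new arcs keep that state, then no view changes. We then speak of a rewiring of the configuration. It preserves energy and legality in every local model.

### 3.1 From states to heights

Let $\prec$ be a linear order on a vertex set $U$, and choose an initial segment $I_t$ of $(U,\prec)$ for each class $t=1,\dots,Q$. The tail of an arc of class $t$ is *misplaced* if it lies in $U\setminus I_t$. Its head is misplaced if it lies in $I_t$. Define
$$h_i=1+\#\{t: i\notin I_t\}\in\{1,\dots,Q+1\}\qquad(i\in U).\tag{1}$$
These heights are non-decreasing along $\prec$. Moreover $h_i<h_j$ for every classified arc $[i,j]$ inside $U$ that has no misplaced end.

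**Lemma 1.** *Let $P$ be a multi-digraph with $n$ vertices and $m$ arcs, divided into $Q$ non-empty classes of even sizes. Let $P^\sigma$ be a uniformly random rewiring. With probability at least $1-2^{-n}$ the following holds. For every vertex set $U$ and every topological order $\prec$ of $P^\sigma[U]$, there are initial segments $I_1,\dots,I_Q$ for which the number of misplaced arc ends of $P$ is at most*
$$X(m,n)=3\sqrt{mn\log_2(4+16m/n)}.$$

The bound does not depend on $Q$, and it is a small fraction of $m$ when $m/n$ is large. The proof adapts the double sampling method of Vapnik and Chervonenkis [17] to permutations.

*Proof.* Let class $t$ have $m_t$ arcs. Given $(U,\prec)$, call an ordered pair $(e,e')$ of arcs of one class *bad* if the tail of $e$ and the head of $e'$ lie in $U$ and $\mathrm{head}(e')\preceq\mathrm{tail}(e)$. Let $b_t$ be the number of bad pairs in class $t$.

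*Step 1: choosing the cuts.* If at most $\sqrt{b_t}$ heads of class $t$ lie in $U$, take $I_t=U$. Otherwise let $v$ be the first vertex such that more than $\sqrt{b_t}$ of these heads are $\preceq v$, and take $I_t=\{u:u\prec v\}$. Each tail $\succeq v$ forms a bad pair with each head $\preceq v$, so there are at most $\sqrt{b_t}$ such tails. In both cases class $t$ has at most $2\sqrt{b_t}$ misplaced ends. By the Cauchy–Schwarz inequality the total is at most
$$2\Big(m\sum_t b_t/m_t\Big)^{1/2}.\tag{2}$$

Call $(U,\prec)$ *admissible* if $\prec$ is a topological order of $P^\sigma[U]$. Let $Z(\sigma)$ be the maximum of $\sum_t b_t/m_t$ over admissible $(U,\prec)$. It remains to bound $Z$.

*Step 2: a second rewiring.* Independently of $\sigma$, split each class uniformly at random into couples, and let $\iota$ exchange the two arcs of each couple. Call an arc $[i,j]$ *backward* if $i,j\in U$ and $j\preceq i$. Let $Y(\sigma,\iota)$ be the maximal number of backward arcs of $P^{\sigma\iota}$, taken over all $(U,\prec)$ admissible for $\sigma$.

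For admissible $(U,\prec)$, every bad pair $(e,e')$ has $e'\ne\sigma e$. A bad pair of class $t$ therefore satisfies $e'=\sigma\iota e$ with probability $1/(m_t-1)$, and in that case it gives a backward arc of $P^{\sigma\iota}$. Hence
$$Z(\sigma)\le\mathbb E_\iota Y(\sigma,\iota).\tag{3}$$

*Step 3: counting patterns.* Condition on $\iota$ and on the set $\{\sigma e,\sigma\iota e\}$ for each couple. Each couple now has two tails, two heads and two ways of joining them. The rewiring $P^\sigma$ makes an independent fair choice for each couple, and $P^{\sigma\iota}$ makes the opposite choice. There are $2m$ candidate arcs in all.

The *pattern* of $(U,\prec)$ is the set of backward candidate arcs. Extend $\prec$ to all vertices. The pattern is determined by $U$ and by the acyclic orientation that $\prec$ induces on the candidate edges other than loops. An acyclic orientation is determined by its out-degrees, because two different orientations with the same out-degrees differ on a subgraph that contains a directed cycle. The degrees $d_i$ of the candidate multigraph sum to $4m$, so the number of patterns is at most
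$$2^n\prod_i(d_i+1)\le(2+8m/n)^n.$$

Suppose that a pattern contains candidates from exactly $p$ couples. Then $P^\sigma$ avoids it with probability at most $2^{-p}$, and $P^{\sigma\iota}$ contains at most $2p$ of its arcs. Summing over patterns gives $\mathbb E\,2^{Y/2}\le(2+8m/n)^n$.

By (3) and Jensen's inequality the same bound holds for $\mathbb E\,2^{Z/2}$. By Markov's inequality, $Z\le2n\log_2(4+16m/n)$ with probability at least $1-2^{-n}$. Substituting this into (2) proves the lemma. ∎

### 3.2 Keeping the digraph locally tree-like

A rewiring may create short cycles. A standard covering argument prevents this, at the cost of a bounded refinement of the classes.

**Lemma 2.** *Let $G$ have degrees at most $\Delta$ and girth greater than $g\ge2$. Its arcs can be divided into at most $C(\Delta,g)$ types so that every rewiring within types has girth greater than $g$.*

*Proof.* Colour the vertices with boundedly many colours so that distinct vertices at distance at most $g$ have different colours. Let $W_r(i)$ be the set of colour sequences of walks of length at most $r$ from $i$. The type of $[i,j]$ is $(W_g(i),W_g(j))$.

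After a rewiring, each arc end at a vertex leads to a vertex with the same original value of $W_g$ as before. By induction on $r$, the sets $W_r(i)$ are unchanged for $r\le g$. Also, the arcs at a vertex still lead to distinct colours, all different from its own. So there is no cycle of length 1 or 2.

A cycle of length $3\le r\le g$ would have colours $c_0,\dots,c_r=c_0$ with $c_{t+1}\ne c_{t-1}$. Some walk in $G$ has the same colours. It does not backtrack, so by the girth assumption it is a path. Its ends are distinct vertices of equal colour at distance at most $g$, which is impossible. ∎

## 4. Application to bounded-degree digraphs

**Theorem 1.** *There are an absolute constant $c>0$ and constants $C_\rho$ with the following property. Fix $0<\delta<1$, $g\ge2$, $\Delta$ and $\rho$ such that either*

*(a) $0<\rho<1$ and $\Delta\ge C_\rho/\delta$, or*

*(b) $\Delta\ge3$ and $\rho=c\min\{1,\Delta\delta\}$.*

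*For all large $N$ there is an acyclic digraph $G$ with $N$ vertices, degrees at most $\Delta$ and girth greater than $g$, such that every configuration on $G$ with $q\le N^{1-\delta}$ states has a rewiring $G'$ with girth greater than $g$ and $\tau(G')\ge\rho N$.*

In case (a), whatever the vertices see on the acyclic digraph $G$, they also see on a digraph where every FVS contains almost all vertices.

### 4.1 Construction

We need a depth-robust digraph, in the following form. The proof is in Appendix A.

**Lemma 3.** *Fix $\theta,\delta\in(0,1)$ and integers $b,g\ge1$. For all large $m$ there is a digraph $B$ on $\{1,\dots,m\}$, with all arcs going from smaller to larger vertices and with degrees at most $24000/(\theta^3\delta)$, such that:*

*(i) every set of at least $\theta m$ vertices contains a directed path with at least $m^{1-\delta/2}$ vertices;*

*(ii) contracting the blocks $\{1,\dots,b\},\{b+1,\dots,2b\},\dots$, and keeping all arcs, gives a multi-digraph of girth greater than $g$.*

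We use the vertices of $B$ as the arcs of a second digraph, and rewire only those arcs.

**Lemma 4.** *For each $\varepsilon\in(0,1)$ there is a constant $A_\varepsilon$ with the following property. Fix $\delta\in(0,1)$ and $g\ge2$. For all large multiples $n$ of some fixed integer, there is an acyclic digraph $H$ with $n$ vertices, degrees at most $A_\varepsilon/\delta$ and girth greater than $g$, such that every division of its arcs into at most $n^{1-2\delta/3}$ classes has a rewiring $H'$ with $\tau(H')>(1-\varepsilon)n$.*

*Proof.* Choose $k=p+1$, where $p\equiv1\pmod 4$ is a prime so large that
$$k\ge16/\varepsilon^4,\qquad 3\sqrt{(2/k)\log_2(4+8k)}\le\varepsilon^2/8.\tag{4}$$
By [18] there are $k$-regular graphs of arbitrarily large girth whose adjacency eigenvalues are all at least $-2\sqrt k$. Fix one with girth greater than $g$, let $b$ be its number of edges, and orient it acyclically. Let $P$ be a disjoint union of copies of it, with $n$ vertices and $m=kn/2$ arcs.

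By the eigenvalue bound, a fraction $u$ of the vertices of one copy spans at least $(u^2-2/\sqrt k)\,b$ arcs. By convexity and (4),
$$\text{every set of at least }\varepsilon n\text{ vertices spans at least }\varepsilon^2m/2\text{ arcs of }P.\tag{5}$$

Number the arcs of $P$ from $1$ to $m$, copy by copy. Take $B$ from Lemma 3 with $\theta=\varepsilon^2/4$. For each arc $[e,f]$ of $B$, add a *connecting arc* from the head of $e$ to the tail of $f$. This defines $H$.

By (ii), each connecting arc goes to a strictly later copy, so $H$ is acyclic. A cycle of $H$ either lies in one copy or projects to a closed trail in the contraction of $B$. So the girth exceeds $g$. The degrees are at most $k(1+24000/(\theta^3\delta))\le A_\varepsilon/\delta$.

Now let the classes be given, and restrict them to $P$. Set aside one arc from each class of odd size. For large $n$ this removes at most $\varepsilon^2m/8$ arcs. Rewire the remaining $Q\le n^{1-2\delta/3}$ classes by a permutation that satisfies the conclusion of Lemma 1. Leave all other arcs fixed, and call the result $H'$.

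Suppose that $|U|\ge\varepsilon n$ and that $H'[U]$ has a topological order $\prec$. Lemma 1 and (1) give heights $h_i\in\{1,\dots,Q+1\}$. By (4) at most $\varepsilon^2m/8$ arc ends are misplaced. By (5), at least $\theta m$ of the original arcs $[i,j]$ of $P$ lie inside $U$ and satisfy $h_i<h_j$.

Regarded as vertices of $B$, these arcs contain a directed path $e_1,\dots,e_L$ with $L\ge m^{1-\delta/2}$. The connecting arc from the head of $e_t$ to the tail of $e_{t+1}$ belongs to $H'[U]$, so the height does not decrease along it. The height strictly increases along each $e_t$. Hence $L\le Q$, a contradiction. ∎

*Proof of Theorem 1.* (a) Take $H$ from Lemma 4 with $\varepsilon=(1-\rho)/2$, and add $O(1)$ isolated vertices to obtain $G$ with $N$ vertices. Classify the arcs by their state and by their type from Lemma 2. There are $O(q)$ classes, which is at most $n^{1-2\delta/3}$ for large $N$. Lemmas 2 and 4 give $G'$.

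(b) Take $H$ with $\varepsilon=1/2$, and put $r=\lceil A_{1/2}/(\delta(\Delta-2))\rceil$. Replace each vertex of $H$ by a directed path with $2r$ vertices. Attach its incoming arcs to the first $r$ of these and its outgoing arcs to the last $r$, with at most $\Delta-2$ arcs attached to each. Add $O(1)$ isolated vertices. The resulting digraph $G$ is acyclic, has $N=2rn+O(1)$ vertices, has degrees at most $\Delta$ and has girth greater than $g$.

Classify the arcs that come from $H$ by their state and their type in $G$. Lemma 4 gives a permutation with $\tau(H')>n/2$. Apply the same permutation in $G$ to obtain $G'$, which has girth greater than $g$ by Lemma 2.

Every directed cycle of $H'$, including a loop, lifts to a directed cycle of $G'$ through the corresponding paths. Thus $\tau(G')\ge\tau(H')\ge N/(5r)$ for large $N$. Since $r\le1+3A_{1/2}/(\Delta\delta)$, the claim follows. ∎

*Remark.* Theorem 1 also covers finitely many vertex labels with interactions of any fixed range $R$. Take $g=2R+1$, and let the state of an arc record the two labelled, oriented trees of depth $R$ that hang from its ends. By induction on the depth, a rewiring preserves these trees, and hence all labelled balls of radius $R$. Directed acyclicity therefore has no approximate proof labeling scheme of constant size in the sense of [10], even for $\Delta=3$.

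### 4.2 Comparison with the height model

Define
$$\mathrm{err}(N,\Delta,q)=\inf\,\max_G|E_0(G)-\tau(G)|.$$
The infimum is over all $q$-state local models, and the maximum is over digraphs with $N$ vertices and degrees at most $\Delta$.

**Theorem 2.** *Fix $\Delta\ge3$ and $0<\delta<1$, and let $q=\lfloor N^{1-\delta}\rfloor$. For all large $N$,*
$$\tfrac c2\min\{1,\Delta\delta\}\,N\le\mathrm{err}(N,\Delta,q)\le\min\{1,\Delta\delta\}\,N.$$
*The height model with $D=q-1$ satisfies the upper bound. The lower bound remains true if only digraphs of girth greater than a fixed $g$ are considered. In particular, for fixed $\Delta\ge3$, an error $o(N)$ is achievable with $q(N)$ states if and only if $q(N)\ge N^{1-o(1)}$.*

*Proof.* Suppose that a model has finite error $\eta$. Apply Theorem 1(b) to a ground state on $G$. The rewired configuration has the same energy, so
$$\rho N-\eta\le E_0(G')\le E_0(G)\le\eta.$$
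This is the lower bound.

The upper bound is Valiant's depth reduction [12]. Delete a minimum FVS, and number the remaining vertices in topological order with $L=\lceil\log_2N\rceil$ binary digits. Label each arc by the most significant position in which its ends differ. Keep the $r=\lfloor\log_2D\rfloor$ positions that are most frequent as labels, and delete the tails of all arcs with other labels. This deletes at most $(1-r/L)\Delta N/2=(\delta+o(1))\Delta N/2$ vertices.

The number formed by the $r$ kept digits increases along every remaining arc and takes at most $D$ values. Hence $0\le E_D-\tau\le\min\{1,\Delta\delta\}N$ for large $N$. The last assertion follows because $\mathrm{err}$ is non-increasing in $q$. ∎

## 5. Application to random digraphs

The digraphs of Section 4 were built to be difficult. We now turn to the ER ensemble, in the form where each ordered pair of distinct vertices is an arc independently with probability $\alpha/N$. The arc density $\alpha$ is fixed, and "with high probability" refers to $N\to\infty$. Put
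$$\nu=N\ln\alpha/\alpha.$$

**Theorem 3.** *For every $q\ge2$ and $\varepsilon>0$ there is $\alpha_0$ such that the following hold for every fixed $\alpha\ge\alpha_0$.*

*(a) In every sound $q$-state occupation model, with high probability all legal pairs satisfy $|U|\le\big(2(1-1/q)+\varepsilon\big)\nu$.*

*(b) In the height model with $D=q-1$, with high probability some legal pair satisfies $|U|\ge\big(2(1-1/q)-\varepsilon\big)\nu$.*

At large arc density, every sound $q$-state model is therefore beaten by an extensive amount by the height model with one more state. In particular, no sound model with finitely many states gives the correct minimum FVS density for all $\alpha$.

In the proofs we put $D=q-1$ and $\kappa=2(1-1/q)=2D/(D+1)\in[1,2)$. We assume that $\varepsilon<1/4$, that $\alpha$ is large in terms of $q$ and $\varepsilon$, and that $N$ is large.

### 5.1 Upper bound for all sound models

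We prove (a) with $3\varepsilon$ in place of $\varepsilon$.

*Step 1: typical digraphs.* There is $\zeta=\zeta(\varepsilon)>0$ such that, with high probability, $G$ has the following properties.

* **(T1)** There are at most $2\alpha N$ arcs, all degrees are at most $\ln N$, and at most $\sqrt N$ vertices lie on cycles of length at most $\ln\ln N$.
* **(T2)** At most $\varepsilon\nu$ vertices have in-degree or out-degree below $\ln\alpha$.
* **(T3)** Every set of at most $3\nu$ vertices spans at most $20\nu\ln\alpha$ arcs.
* **(T4)** For every set $S$ of $n'=\lceil(\kappa+\varepsilon)\nu\rceil$ vertices and every $h:S\to\{1,\dots,D\}$, at least $\zeta\nu\ln\alpha$ arcs $[i,j]$ inside $S$ have $h_i\ge h_j$.

The first two are standard. The expected number of cycles of length $r$ is at most $(2\alpha)^r$. The empirical in-degree and out-degree distributions converge to the Poisson law of mean $\alpha$, which gives mass $e^{-\Omega(\alpha)}$ to values below $\ln\alpha$.

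For the other two, note that there are at most $(eN/a)^a\le\alpha^a$ sets of any size $a\ge\nu$. A binomial variable $Y$ of mean $\mu$ satisfies $\mathbb E e^{\gamma Y}\le\exp((e^\gamma-1)\mu)$ for all real $\gamma$.

A set of $\lfloor3\nu\rfloor$ vertices spans on average at most $9\nu\ln\alpha$ arcs. Taking $\gamma=1$, it violates (T3) with probability at most $\alpha^{-(20-9(e-1))\nu}\le\alpha^{-4\nu}$. A union bound proves (T3).

In (T4), the number of ordered pairs $i\ne j$ with $h_i\ge h_j$ is at least
$$\tfrac12(1+1/D)n'^2-n'=n'^2/\kappa-n'.$$
So the number of arcs on these pairs has mean at least $(1+\varepsilon/2)n'\ln\alpha$. Choose $\gamma>0$ with $(1+\varepsilon/2)(1-e^{-\gamma})\ge1+\varepsilon/4$, and put $\zeta=\varepsilon/(8\gamma)$. The exponential moment at $-\gamma$ bounds the failure probability for a given $(S,h)$ by $\alpha^{-(1+\varepsilon/8)n'}$. There are at most $(\alpha D)^{n'}$ choices of $(S,h)$, so (T4) holds with high probability once $\alpha^{\varepsilon/8}>D$.

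Suppose now that, for infinitely many $N$, a digraph $G$ with (T1)–(T4) has a legal pair $(s,U)$ with $|U|>(\kappa+3\varepsilon)\nu$. It suffices to derive a contradiction.

*Step 2: the arcs to be rewired.* Put $\ell=\lceil\ln\alpha\rceil$. By (T2) there is a set $U_0\subseteq U$ of $n=\lfloor(\kappa+2\varepsilon)\nu\rfloor$ vertices with in-degree and out-degree at least $\ell$. Let $P$ consist of all arcs inside $U_0$, together with $\ell$ incoming and $\ell$ outgoing arcs at each vertex of $U_0$. By (T3), $P$ has at most $30\nu\ln\alpha$ arcs.

Classify these arcs by state. Set aside one arc from each odd class, and then every class with fewer than $N/\ln N$ arcs. Only $o(N)$ arcs are set aside. Rewire the remaining $Q\le q$ classes uniformly at random to obtain $G^\sigma$.

We apply Lemma 1 to these classes, with all vertices outside $U_0$ identified to a single vertex. As $\nu\le n+1\le3\nu$, its bound on the number of misplaced ends is at most
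$$X=30\nu\sqrt{\ln\alpha\,\log_2(4+480\ln\alpha)}.\tag{6}$$
Note that $X/(\nu\ln\alpha)\to0$ as $\alpha\to\infty$.

*Step 3: using soundness.* Consider a possible cycle of $G^\sigma$ of length $r\le\ln\ln N$ that uses $t\ge1$ rewired arcs. It is specified by $t$ paths of fixed arcs, possibly single vertices, and by the $2t$ arc ends that join them. By (T1) there are at most $N^t(\ln N)^{O(r)}$ choices. Each is realized with probability at most $(2\ln N/N)^t$. So the expected number of these cycles is $N^{o(1)}$. By Markov's inequality we may fix $\sigma$ so that there are $N^{o(1)}$ of them and the conclusion of Lemma 1 holds.

In particular $G^\sigma$ has only $N^{o(1)}$ loops and repeated arcs, and each such defect involves a rewired arc. Exchange the head of that arc with the head of an arc of the same class whose ends are at distance at least 2 from both of its ends. Such a partner exists, because the class has at least $N/\ln N$ arcs and the degrees are at most $\ln N$. The exchange removes the offending arc and creates no new defect.

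Repeating this gives a digraph $G'$ that differs from $G^\sigma$ in $N^{o(1)}$ arcs. For fixed $g$, only $N^{o(1)}$ vertices are within distance $g$ of those arcs, so the digraphs $G'$ are locally tree-like. All views are unchanged, so $U$ is legal on $G'$. Soundness gives $\tau(G'[U])=o(N)$, and hence $\tau(G^\sigma[U])=o(N)$.

*Step 4: extracting $q-1$ heights.* There is therefore a set $U_1\subseteq U_0$ of $n-o(N)$ vertices such that $G^\sigma[U_1]$ is acyclic. Lemma 1 and (1) give heights $h:U_1\to\{1,\dots,Q+1\}$, with at most $X$ misplaced ends.

A vertex of height 1 lies in every $I_t$. So each of its $\ell$ chosen incoming arcs was set aside or has a misplaced head. A vertex of height $Q+1$ lies in no $I_t$. So each of its $\ell$ chosen outgoing arcs was set aside or has a misplaced tail. By (6), these two heights are taken by at most $(X+o(N))/\ell\le\varepsilon\nu/2$ vertices.

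At least $n'$ vertices of $U_1$ thus have heights in $\{2,\dots,Q\}$, a set of at most $D$ values. By (T4), at least $\zeta\nu\ln\alpha$ arcs $[i,j]$ of $G$ among them have $h_i\ge h_j$. Each of these belongs to $P$, so it was set aside or has a misplaced end. Hence $\zeta\nu\ln\alpha\le X+o(N)$, which contradicts (6) for large $\alpha$. ∎

### 5.2 Comparison with the height model

We prove (b) by combining a second moment estimate with concentration, as Frieze did for independent sets [19].

Let $n=(\kappa-\varepsilon/2)\nu+O(1)$ be a multiple of $D$. Take $n$ disjoint groups of $a=\lfloor N/n\rfloor$ vertices, and assign each height to $n/D$ groups. Let $T$ count the sets that contain one vertex from each group and span no arc $[i,j]$ with $h_i\ge h_j$.

In a set with one vertex from each group, each vertex belongs to at most $n(1+1/D)=2n/\kappa$ forbidden ordered pairs. Two such sets with $j$ common vertices therefore share at most $jn/\kappa$ forbidden pairs. Hence
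$$\frac{\mathbb ET^2}{(\mathbb ET)^2}\le\sum_{j=0}^n\binom nj a^{-j}(1-\alpha/N)^{-jn/\kappa}\le e^{\eta n},$$
where $\eta=a^{-1}(1-\alpha/N)^{-n/\kappa}=O(\alpha^{-\varepsilon/4}\ln\alpha)$. With $A=N-E_D(G)$, it follows that $\mathbb P(A\ge n)\ge e^{-\eta n}$.

Regard $A$ as a function of $N$ independent variables, the $i$th of which lists the arcs between $i$ and smaller vertices. Changing one variable changes $A$ by at most 1, and the event $A\ge j$ can always be certified by $j$ variables. For such functions Talagrand's inequality [20, Theorem 7.7.1] states that
$$\mathbb P(A\le n-t\sqrt n)\,\mathbb P(A\ge n)\le e^{-t^2/4}.$$
Taking $t=\varepsilon\sqrt n/8$ gives $\mathbb P(A\le(1-\varepsilon/8)n)\le\exp(\eta n-\varepsilon^2n/256)$. This tends to zero when $\alpha$ is large. Since $(1-\varepsilon/8)n\ge(\kappa-\varepsilon)\nu$, part (b) follows. ∎

On random digraphs the error of the height model does vanish as $D$ grows, at every arc density. This contrasts with Theorem 2, and it justifies taking $N\to\infty$ before $D\to\infty$ for the exact ground-state energy.

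**Proposition 5.** *For every $\alpha>0$ there is $C_\alpha$ such that, for every fixed $D\ge2$, the ER digraph satisfies $0\le E_D(G)-\tau(G)\le C_\alpha N/\ln D$ with high probability.*

The proof is in Appendix B.

## 6. Conclusion

We have compared the height model of [2] with all local models that have the same number of states per arc. On bounded-degree digraphs with $N^{1-\delta}$ states, its worst-case error is optimal up to an absolute constant. On ER digraphs of large arc density it is optimal to leading order among sound models. The finite-state undirected model of [1] therefore has no directed counterpart in this class, and the need for many states does not come from a poor choice of variables.

Some questions remain open. Theorem 3 fixes $q$ before $\alpha$. It does not exclude that, at one given $\alpha>1$, a model with sufficiently many states has exactly the right ground-state density. We also do not know the true rate of convergence in Proposition 5. Finally, our results concern exact ground states, and they do not settle the accuracy of the replica-symmetric approximation used in [2].

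## Appendix A. A depth-robust acyclic digraph

Lemma 3 is an auxiliary variant of the constructions in [11, 13, 14]. The distribution of arc lengths is essentially that of [14]. We give a full proof because we need the stated dependence on $\delta$ together with the girth condition. The next estimate is a randomized form of the binary search test for sortedness [21].

**Lemma A.** *Let $h_1,\dots,h_n$ be real numbers. Call a pair $i<j$ inverted if $h_i\ge h_j$. Let $w_j$ be the sum of $1/(|i-j|+1)$ over all $i$, on either side, that form an inverted pair with $j$. Then the sequence takes at least $\sum_j4^{-w_j}$ distinct values.*

*Proof.* Give the indices independent uniform priorities in $[0,1]$. Call $i\ne j$ an *ancestor* of $j$ if it has the highest priority in the closed interval between $i$ and $j$. Call $j$ *good* if it forms no inverted pair with an ancestor.

If $j<j'$ are good, compare both with the index of highest priority in $\{j,\dots,j'\}$. This shows that $h_j<h_{j'}$. It therefore suffices to prove that $j$ is good with probability at least $4^{-w_j}$.

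The ancestors to the right of $j$ are the records of the priorities read from $j$ rightwards. Record events are independent, and $i$ is a record with probability $1/(|i-j|+1)\le1/2$. Since $1-x\ge4^{-x}$ on $[0,1/2]$, there is no inverted ancestor on the right with probability at least $4^{-w}$, where $w$ is the right-hand part of $w_j$. The same holds on the left.

Given the priority of $j$, the two events are independent, and both conditional probabilities are non-decreasing in that priority. The events are thus positively correlated, and the bound follows. ∎

*Proof of Lemma 3.* Put $K=1500/\theta^2$ and $\lambda=K/(\delta\ln m)$. Form $B_0$ by including each arc $[i,j]$ with $i<j$ independently with probability $1-e^{-\lambda_{ij}}$, where $\lambda_{ij}=\lambda/(j-i+1)$.

*Few inversions.* For a vertex set $S$ and $j\in S$, let $h_j$ be the number of vertices of a longest directed path in $B_0[S]$ ending at $j$. Put
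$$R_j=\sum_{i\in S,\ i<j,\ h_i\ge h_j}\lambda_{ij}.$$
Expose the incoming arcs of the vertices in increasing order. Before exposing those of $j$, list the earlier vertices of $S$ by decreasing height. The vertices counted in $R_j$ form an initial part of this list, and none of them sends an arc to $j$. So $R_j\ge x$ requires that the shortest initial part of total rate at least $x$ sends no arc to $j$. This has conditional probability at most $e^{-x}$.

Thus $e^{R_j/2}$ has conditional mean at most 2, and $\mathbb P(\sum_jR_j>4m)\le2^me^{-2m}$. By a union bound over the $2^m$ sets, with high probability every $S$ satisfies
$$\sum_{i,j\in S,\ i<j,\ h_i\ge h_j}\frac1{j-i+1}\le\frac{4m}\lambda.\tag{7}$$

*Degrees and girth.* The expected number of arcs is at most $\lambda m\ln m=Km/\delta$. With probability at least $1/2$ there are at most twice as many. Then at most $\theta m/4$ vertices have degree above $16K/(\theta\delta)=24000/(\theta^3\delta)$.

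The expected number of arcs at a block is at most $2bK/\delta$. The expected number between two given blocks, or inside one, is at most $\lambda b^2$. So the expected number of cycles of fixed length $r$ in the contraction is at most $m(2bK/\delta)^{r-1}\lambda b^2=o(m)$.

Fix an outcome that satisfies (7), the bound on the number of arcs, and has $o(m)$ cycles of length at most $g$ in the contraction. Mark the vertices of high degree, and one end of one arc of each such cycle. At most $\theta m/2$ vertices are marked. Delete all arcs at marked vertices to obtain $B$. The degree bound and (ii) hold.

*Long paths.* Any set of at least $\theta m$ vertices contains a set $S$ of at least $\theta m/2$ unmarked ones, and $B[S]=B_0[S]$. Call $j\in S$ *sparse* if some interval $J\subseteq\{1,\dots,m\}$ with endpoint $j$ has $|S\cap J|<\theta|J|/8$.

Choosing intervals greedily from the left covers all sparse left endpoints by disjoint intervals of this kind. So there are at most $\theta m/8$ of them. The same holds for right endpoints. At least $\theta m/4$ vertices of $S$ are therefore not sparse.

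Apply Lemma A to the sequence $(h_j)_{j\in S}$, indexed by rank in $S$. If $j$ is not sparse, the interval between $i$ and $j$ contains at least $\theta(|i-j|+1)/8$ elements of $S$. By (7), the weights $w_j$ of these vertices sum to at most $64m/(\theta\lambda)$, so their mean is at most $256/(\theta^2\lambda)$. By Jensen's inequality the number of distinct heights is at least
$$\frac{\theta m}4\,4^{-256/(\theta^2\lambda)}\ge\frac\theta4\,m^{1-\delta/4}\ge m^{1-\delta/2}$$
for large $m$. The largest height is at least this number, which proves (i). ∎

## Appendix B. The limit of large maximal height

We prove Proposition 5. The argument adapts the comparison between decycling and dismantling of undirected random graphs [6, 22].

Let $K=\lfloor\sqrt{D/2}\rfloor$. By enlarging $C_\alpha$ we may assume that $K$ is large in terms of $\alpha$. Put $\eta=C'_\alpha/\ln K\le1$. The probability that some set of $a\le2N/K$ vertices spans at least $(1+\eta)a$ arcs is at most
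$$\sum_{1\le a\le2N/K}\Big(\frac{eN}a\Big)^a\Big(\frac{e\alpha a}N\Big)^{(1+\eta)a}=\sum_{1\le a\le2N/K}\Big[e(e\alpha)^{1+\eta}(a/N)^\eta\Big]^a.$$
For a suitable $C'_\alpha$ the bracket is at most $1/2$, and it tends to zero for each fixed $a$. So with high probability there is no such set.

Delete a minimum FVS, and cut a topological order of the rest into at most $K$ intervals, each with at most $2N/K$ vertices. Consider a connected component, with $a$ vertices, of the subgraph induced by one interval. If $a\le K$, leave it alone. Otherwise it has at most $\eta a+1\le(\eta+1/K)a$ arcs outside a spanning tree. Delete one end of each of these arcs, which leaves a forest. Root its trees, and delete the smallest class of vertices with equal depth modulo $K$.

In total we have deleted at most $(\eta+2/K)N$ further vertices. Every remaining path inside one interval has fewer than $2K$ vertices. A directed path visits the intervals in order, so it has at most $2K^2\le D$ vertices. Hence $E_D(G)\le\tau(G)+C_\alpha N/\ln D$. ∎
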